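\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}[1]{\mathbf{Pr}\left(#1\right)}
\newcommand{\Expec}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Var}[1]{\mathbf{Var}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}

\begin{document}
\title{Temporal Betweenness Sample Complexity through a Second-Moment Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Temporal Betweenness Sample Complexity through Induction}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sample-complexity theorem behind
MANTRA, Cruciani's framework for approximating temporal betweenness centrality.
The theorem says that
$\mathcal{O}\big(\frac{\hat v+\varepsilon}{\varepsilon^2}\ln\frac{\rho}{\delta\hat v}\big)$
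samples estimate all centralities within $\varepsilon$ with probability
$1-\delta$, where $\hat v$ bounds the variance of each estimator and $\rho$
bounds the sum of the centralities. Our proof iterates a single second-moment
computation and ends with a union bound. It invokes no concentration
inequality, uses no moment generating function, and solves no optimization
problem. It gives an explicit sample size and covers nodes and edges under
every temporal path optimality.
\end{abstract}

\section{Introduction}
Betweenness centrality ranks the nodes of a network by the share of optimal
paths that cross them. When edges are available only at given times, paths must
respect those times, and each notion of optimal path leads to its own
\emph{temporal betweenness}~\cite{Buss}. Exact computation is too expensive on
large networks, so the scores are estimated from a random sample. Each sample
point costs a graph traversal, and the basic question is how many are needed
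for all the estimates to be accurate at once.

The main theoretical result of Cruciani~\cite[Theorem~3]{Mantra} answers this
question with a bound that does not involve the number of nodes. If each
estimator has variance at most $\hat v$ and the centralities sum to at most
$\rho$, then
\begin{equation}\label{eq:target}
\mathcal{O}\left(\frac{\hat v+\varepsilon}{\varepsilon^2}\,
\ln\frac{\rho}{\delta\hat v}\right)
\end{equation}
samples give error at most $\varepsilon$ at every node with probability at least
$1-\delta$.\footnote{As usual, the logarithm is read as being at least $1$. Some
such convention is needed. For one $0/1$-valued function with irrational mean
$\rho<1/4$, the choice $\hat v=1/4$, $\delta=4\rho$ makes the logarithm zero,
yet no sample size works for all $\varepsilon$.} This bound sets the sample
budget of the MANTRA algorithm. The difficulty in proving it is that there may
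be arbitrarily many nodes of tiny centrality, and their failure probabilities
have to be summed. In this work we use a tail bound that is a \emph{power of the
variance}, which makes the summation immediate.

\paragraph{Contributions.} (1) We prove a tail bound of this kind by an
induction whose step is one second-moment computation (Lemma~\ref{lem:tail});
(2) we deduce~\eqref{eq:target}, under the original hypotheses and with explicit
constants, by substituting into that bound (Theorem~\ref{thm:main}); and (3) we
derive the consequences for progressive sampling (Section~\ref{sec:framework})
and for edges (Appendix~\ref{apx:edges}). Items (1) and (2) are the entire proof
of the theorem, and they rely on no outside result.

\section{Related Work}\label{sec:related}
We discuss only the earlier routes to~\eqref{eq:target} and the ideas that our
proof builds on. Riondato and Kornaropoulos~\cite{RK} bounded the sample size
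for static betweenness through the VC-dimension, and Santoro and
Sarpe~\cite{Onbra} brought sampling to the temporal case. Pellegrina and
Vandin~\cite[Section~4.3]{Silvan} introduced the bound in terms of $\hat v$ and
$\rho$ for static graphs, and Cruciani~\cite{Mantra} adapted their argument to
temporal graphs. That argument combines the inequalities of Hoeffding, Bennett,
and Bhatia and Davis, and then bounds the sum of the failure probabilities by
relaxing a knapsack problem. The resulting sample size is a supremum over a real
parameter, which is numerically approximated by
\begin{equation}\label{eq:closed}
\frac{2\hat v+2\varepsilon/3}{\varepsilon^2}\,\ln\frac{2\rho}{\delta\hat v}.
\end{equation}
The later bound of Cruciani and Pellegrina~\cite{Percis} for percolation
centrality is also stated as such a supremum.

A second route is to apply the intrinsic-dimension matrix Bernstein inequality
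of Minsker~\cite{Minsker} (see also Tropp~\cite[Chapter~7]{Tropp}) to diagonal
matrices. Martinez-Taboada and Ramdas~\cite{MR} recently simplified and
sharpened that inequality, and for $\hat v\le\rho$ their Corollary~5.3 shows
that~\eqref{eq:closed} samples suffice. The diagonal case of their argument is
the simplest earlier proof of~\eqref{eq:target} that we know. It needs no matrix
analysis, but it still has five steps: Bennett's estimate of the moment
generating function, Markov's inequality for a shifted sum of terms $\cosh-1$,
a convexity estimate that extracts the total variance, the optimization of the
exponential parameter, and a lower bound on $(1+x)\ln(1+x)-x$. Like these works,
we charge each coordinate in proportion to its variance. We replace the five
steps by one induction, at the price of larger absolute constants than
in~\eqref{eq:closed}.

Tail bounds without exponential moments have a long history. The closest in
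method is due to Arratia and Baxendale~\cite{AB}, who iterate the inequality
$x\Prob{X\ge x}\le\Expec{X}\Prob{X\ge x-c}$ for nonnegative variables with a
$c$-bounded size-bias coupling. Our recursion is a centered, two-sided analogue,
with the variance in place of the mean. We derive it by the leave-one-out
computation familiar from Stein's method~\cite{Ross}, which also underlies the
zero-bias concentration bounds of Goldstein and I\c{s}lak~\cite{GI}. Finally,
the view of a large deviation as several moderate ones in succession appears in
inequalities of Hoffmann-J{\o}rgensen type~\cite{KN} and in Kuszmaul's
combinatorial proof of Chernoff bounds~\cite{Kuszmaul}.

\section{Preliminaries}
\subsubsection{Temporal Graphs and Paths.}
A temporal graph has a set $V$ of $n\ge2$ nodes and a finite set of temporal
edges $(x,y,t)$, each leading from $x$ to $y$ at time $t$. A \emph{temporal
path} $p$ follows temporal edges at increasing times and repeats no node. We
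write $\mathbf{Int}(p)$ for its set of internal nodes. An optimality criterion
$(\star)$, such as shortest, shortest-foremost or prefix-foremost~\cite{Buss},
selects for each pair $s\ne z$ a set $\Gamma^{(\star)}_{sz}$ of temporal paths
from $s$ to $z$. Nothing below depends on how this set is selected.

\subsubsection{Temporal Betweenness Centrality.}
Let $\sigma^{(\star)}_{sz}=|\Gamma^{(\star)}_{sz}|$, and let
$\sigma^{(\star)}_{sz}(v)$ count the paths $p\in\Gamma^{(\star)}_{sz}$ with
$v\in\mathbf{Int}(p)$. With the convention $0/0=0$, the \emph{temporal
betweenness} of $v$ and the \emph{average temporal path length} are
\[
b^{(\star)}_v=\frac1{n(n-1)}\sum_{s\ne z}
\frac{\sigma^{(\star)}_{sz}(v)}{\sigma^{(\star)}_{sz}},
\qquad
\rho^{(\star)}=\frac1{n(n-1)}\sum_{s\ne z}\ \sum_{p\in\Gamma^{(\star)}_{sz}}
\frac{|\mathbf{Int}(p)|}{\sigma^{(\star)}_{sz}}.
\]
The following identity, observed in~\cite{Silvan,Mantra}, gives the parameter
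$\rho$ its meaning. All proofs are in Appendix~\ref{apx:proofs}.
\begin{lemma}\label{lem:sum}
$\sum_{v\in V}b^{(\star)}_v=\rho^{(\star)}$.
\end{lemma}

\subsubsection{Supremum Deviation.}
Let $\pi$ be a probability distribution on a domain $\calD$, and let $\calF$ be
a finite indexed family of functions $\calD\to[0,1]$. Means and variances of
these functions are taken under $\pi$. A \emph{sample of size $r$} is a sequence
$\calS=(y_1,\dots,y_r)$ of independent draws from $\pi$, and its \emph{supremum
deviation} is
\[
SD(\calF,\calS)=\max_{f\in\calF}
\left|\frac1r\sum_{i=1}^r f(y_i)-\Expec{f}\right|.
\]

\section{Sample Complexity through a Second-Moment Induction}
\subsection{Temporal Betweenness Estimators}
The estimator of~\cite{Onbra,Mantra} draws a uniform pair $(s,z)$ of distinct
nodes and evaluates $f_v(s,z)=\sigma^{(\star)}_{sz}(v)/\sigma^{(\star)}_{sz}$.
Two variants are considered in~\cite{Mantra}. One draws only $s$ and averages
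this ratio over $z\neq s$. The other also draws a uniform path of
$\Gamma^{(\star)}_{sz}$, if there is one, and records whether $v$ is internal to
it. In all three cases $0\le f_v\le1$ and $\Expec{f_v}=b^{(\star)}_v$ by
definition, and we use no other property.

\subsection{Sample Complexity Bounds}
The probability of at least $k$ successes in $r$ independent trials, each of
success probability $q$, is at most $\binom rk q^k$. The next lemma is a bound
of the same shape for centered sums. A displacement by $u$ plays the role of a
success, and $q$ becomes a multiple of the variance.

\begin{lemma}\label{lem:tail}
Let $X_1,X_2,\dots$ be i.i.d.\ random variables with $|X_i|\le1$, mean $0$ and
variance $w$, and let $Z_r=X_1+\dots+X_r$. For every real $u>1$ and all integers
$r\ge k\ge0$,
\[
\Prob{|Z_r|\ge ku}\le\binom rk\left(\frac{w}{u(u-1)}\right)^{k}.
\]
\end{lemma}

We apply the lemma with $ku=r\varepsilon$. For $r$ as below, a function of
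variance $w$ then fails with probability at most $(w/(e\hat v))^k$, and these
probabilities sum to at most $e^{-k}\rho/\hat v$ however many functions there
are. This gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\calF$ be a finite family of functions $\calD\to[0,1]$, and let $\hat v>0$
and $\rho\ge0$ satisfy
\[
\max_{f\in\calF}\Var{f}\le\hat v
\qquad\text{and}\qquad
\sum_{f\in\calF}\Expec{f}\le\rho .
\]
Let $\varepsilon,\delta\in(0,1)$, and let $\calS$ be a sample of any size
\begin{equation}\label{eq:size}
r\ \ge\ \frac{e^2\hat v+\varepsilon}{\varepsilon^2}\cdot k,
\qquad\text{where}\quad
k=\left\lceil\ln\max\left\{e,\frac{\rho}{\delta\hat v}\right\}\right\rceil .
\end{equation}
Then $SD(\calF,\calS)\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

For $\calF=\{f_v:v\in V\}$ this is Theorem~3 of~\cite{Mantra}, with the
$\mathcal{O}(\cdot)$ made explicit. By Lemma~\ref{lem:sum}, one may take
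$\rho=\rho^{(\star)}$ or any upper bound on it.

\subsection{Use in the MANTRA Framework}\label{sec:framework}
MANTRA enlarges its sample along a schedule. It stops when the sample budget is
reached, or earlier if a data-dependent error bound drops to $\varepsilon$.
Theorem~\ref{thm:main} can serve as the budget in any such scheme.

\begin{corollary}\label{cor:progressive}
Under the hypotheses of Theorem~\ref{thm:main}, let $\omega$ be the threshold
in~\eqref{eq:size} with $\delta/2$ in place of $\delta$. Fix positive integers
$r_1<r_2<\cdots$, and let $\calS_i$ consist of the first $r_i$ terms of a
sequence of independent draws from $\pi$. Let $\xi_1,\xi_2,\dots$ be random
variables with $\sum_i\Prob{SD(\calF,\calS_i)>\xi_i}\le\delta/2$. If $I$ is the
first index with $r_I\ge\omega$ or $\xi_I\le\varepsilon$, then
$SD(\calF,\calS_I)\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

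In MANTRA the $\xi_i$ come from a bound based on Rademacher
averages~\cite[Theorem~4.2]{Silvan}. That is a separate result, which plays no
part in Theorem~\ref{thm:main} and which we do not reprove. If $\hat v$, $\rho$
and the schedule are computed from an independent preliminary sample, the
corollary applies conditionally on that sample. One must then add to $\delta$
the probability that $\hat v$ or $\rho$ is not a valid upper bound.

\section{Conclusions}
We proved the sample-complexity theorem for temporal betweenness from
independence, boundedness and second moments. The three parts
of~\eqref{eq:size} can be read off the argument. The logarithm is the number of
induction steps, the term $\hat v/\varepsilon^2$ pays for the variance in each
step, and the term $1/\varepsilon$ pays for the summand that each step removes.
We did not optimize the constants, and an implementation will usually
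prefer~\eqref{eq:closed}. It would be interesting to know whether an equally
short induction can reach those constants.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Extension to the Edges}\label{apx:edges}
Let $A$ be either the set of temporal edges or the set of underlying edges,
obtained by forgetting the times. For $a\in A$, let $f_a(s,z)$ be the fraction
of the paths of $\Gamma^{(\star)}_{sz}$ that use $a$. The temporal betweenness
of $a$ is the mean of $f_a$ over a uniform pair $s\ne z$. Define
$\Psi^{(\star)}$ by the formula for $\rho^{(\star)}$, with the number of edges
of $p$ in place of $|\mathbf{Int}(p)|$.

\begin{corollary}\label{cor:edges}
Let $\hat v>0$ satisfy $\Var{f_a}\le\hat v$ for all $a\in A$. A sample whose
size satisfies~\eqref{eq:size} with $\rho=\Psi^{(\star)}$ estimates the temporal
betweenness of all $a\in A$ within $\varepsilon$, with probability at least
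$1-\delta$.
\end{corollary}

\section{Proofs}\label{apx:proofs}

\paragraph{\textbf{Proof of Lemma~\ref{lem:sum}.}}
Counting the pairs $(v,p)$ with $p\in\Gamma^{(\star)}_{sz}$ and
$v\in\mathbf{Int}(p)$ in two ways gives
$\sum_v\sigma^{(\star)}_{sz}(v)=\sum_{p\in\Gamma^{(\star)}_{sz}}|\mathbf{Int}(p)|$.
Divide by $n(n-1)\sigma^{(\star)}_{sz}$ and sum over $s\ne z$. \qed

\paragraph{\textbf{Proof of Lemma~\ref{lem:tail}.}}
We use induction on $k$, with $Z_0=0$. For $k=0$ the right-hand side is $1$. Let
$r\ge k\ge1$, put $c=(k-1)u+1$, and let
\[
\phi(x)=\operatorname{sgn}(x)\max\{|x|-c,\,0\}.
\]
For all real $x$ and all $|y|\le1$,
\begin{align}
x\,\phi(x)&\ge ku(u-1)\,\ind{|x|\ge ku},\label{eq:a}\\
|\phi(x+y)-\phi(x)|&\le|y|\,\ind{|x|\ge(k-1)u}.\label{eq:b}
\end{align}
Here~\eqref{eq:a} holds because $x\phi(x)=|x|\max\{|x|-c,0\}$ and $ku-c=u-1$.
Inequality~\eqref{eq:b} holds because $\phi$ is $1$-Lipschitz and vanishes at
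both $x$ and $x+y$ when $|x|<(k-1)u$. Independence gives
$\Expec{X_r\phi(Z_{r-1})}=0$, and therefore
\begin{align*}
ku(u-1)\Prob{|Z_r|\ge ku}
&\le\Expec{Z_r\,\phi(Z_r)} &&\text{by \eqref{eq:a}}\\
&=r\,\Expec{X_r\,\phi(Z_r)} &&\text{as the $X_i$ are i.i.d.}\\
&=r\,\Expec{X_r\big(\phi(Z_r)-\phi(Z_{r-1})\big)}\\
&\le r\,\Expec{X_r^2\,\ind{|Z_{r-1}|\ge(k-1)u}} &&\text{by \eqref{eq:b}}\\
&=rw\,\Prob{|Z_{r-1}|\ge(k-1)u} &&\text{by independence.}
\end{align*}
Divide by $ku(u-1)$, apply the induction hypothesis to the last probability, and
use $\frac rk\binom{r-1}{k-1}=\binom rk$. \qed

\paragraph{\textbf{Proof of Theorem~\ref{thm:main}.}}
Put $u=r\varepsilon/k$. Condition~\eqref{eq:size} says that
$\varepsilon(u-1)\ge e^2\hat v$, so $u>1$ and $r\ge k$. Since $k!\ge(k/e)^k$, we
have $\binom rk\le(er/k)^k=(eu/\varepsilon)^k$.

Fix $f\in\calF$ and let $w=\Var{f}$. Then $w\le\hat v$, and also
$w\le\Expec{f^2}\le\Expec{f}$. Lemma~\ref{lem:tail} with $X_i=f(y_i)-\Expec{f}$
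and $ku=r\varepsilon$ gives
\[
\Prob{\Big|\frac1r\sum_{i=1}^r f(y_i)-\Expec{f}\Big|\ge\varepsilon}
\le\left(\frac{e\,w}{\varepsilon(u-1)}\right)^{k}
\le\left(\frac{w}{e\,\hat v}\right)^{k}
\le e^{-k}\,\frac{w}{\hat v}
\le e^{-k}\,\frac{\Expec{f}}{\hat v}.
\]
Summing over $f\in\calF$, we get
$\Prob{SD(\calF,\calS)\ge\varepsilon}\le e^{-k}\rho/\hat v\le\delta$. \qed

\paragraph{\textbf{Proof of Corollary~\ref{cor:progressive}.}}
Let $j$ be the first index with $r_j\ge\omega$. It is not random, and $I\le j$.
Suppose that $SD(\calF,\calS_I)>\varepsilon$. If $I=j$, then
$SD(\calF,\calS_j)>\varepsilon$, an event of probability at most $\delta/2$ by
Theorem~\ref{thm:main}. If $I<j$, then $\xi_I\le\varepsilon$, so
$SD(\calF,\calS_i)>\xi_i$ for some $i$. By hypothesis this event also has
probability at most $\delta/2$. \qed

\paragraph{\textbf{Proof of Corollary~\ref{cor:edges}.}}
A temporal path uses each $a\in A$ at most once, so the double count in the
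proof of Lemma~\ref{lem:sum} gives $\sum_{a\in A}\Expec{f_a}=\Psi^{(\star)}$.
Apply Theorem~\ref{thm:main} to $\{f_a:a\in A\}$. \qed

\end{document}
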